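# A Short Convergence Proof for Glover's Pseudo Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Glover's pseudo primal-dual algorithm is an all-integer method that gives up dual feasibility and then regains it by further pivots in the same column. We give a short proof that it reaches an optimal solution in finitely many steps. The assumptions are Glover's: the data are integer (or rational), the problem is feasible, the initial tableau is lexicographically dual feasible, and columns are selected under Gomory's condition. The simplification is that the sign argument which makes the cuts valid, read in the opposite direction, also shows that the method advances at least as far as a dual simplex pivot. The ratio rules are then needed only to show that the next pivot exists.

## 1. Introduction

The main result of Glover's report [1] is its Theorem 6, the finite convergence of an extension of the bound escalation method. It is reached through three lemmas and five theorems, several of them extended in remarks, followed by an appeal to Gomory's convergence proof [4]. Our purpose is to replace this development by two short lemmas. The proof is self-contained, and it also yields Glover's Theorems 4 and 5, on the recovery of dual feasibility and on the size of the advance.

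Section 2 fixes the notation. Section 3 describes the pivot operation and the relation of our argument to earlier work. The method is stated in Section 4 and its convergence is proved in Section 5. Section 6 contains an example.

## 2. The Problem and Its Tableau

The problem is

$$\text{minimize } wb+b_0\quad\text{subject to } wA\ge c,\quad w\in\mathbb Z^m. \tag{1}$$

Here $A=(A^0,I)$ is an $m\times n$ matrix and $c=(c^0,0)$, so the constraints include $w\ge0$. We take the data to be integers. Rational data reduce to this case by clearing denominators in each column, which changes none of the choices or multipliers below.

The tableau has columns $0,1,\dots,n$ and rows $a^i=(a_{i0},\dots,a_{in})$. Initially the *upper rows* $a^1,\dots,a^m$ are the rows of $(-b,A)$, and the *bottom row* is $a^0=(b_0,c)$.

The symbols $\prec$ and $\preceq$ refer to the lexicographic order. A vector $x$ is *lex negative* if $x\prec0$ and *lex positive* if $x\succ0$. As in [1], we assume that the initial upper rows are all lex negative. This is the condition of dual feasibility.

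To each $w\in\mathbb Z^m$ we attach the *integer point*

$$y=(b_0+wb,\ c-wA)=a^0-\sum_{i=1}^m w_ia^i,$$

where the rows are those of the initial tableau. Its component $y_0$ is the objective value, and its last $m$ components are $-w$. We call $y$ *feasible* if $y_j\le0$ for all $j\ge1$, that is, if $w$ satisfies the constraints of (1).

## 3. The Pivot Operation and Its Background

**3.1. Pivots.** Suppose $k,r\ge1$ and $a_{kr}\ne0$. Let $p$ be whichever of $\pm a^k$ has $p_r>0$. To *pivot on $a_{kr}$* is to make the replacements

$$a^k\leftarrow p,\qquad a^i\leftarrow a^i-\lceil a_{ir}/p_r\rceil\,p\quad(0\le i\le m,\ i\ne k).$$

We call $p$ the *pivot row*. After the pivot,

$$-p_r<a_{ir}\le0\qquad(0\le i\le m,\ i\ne k). \tag{2}$$

Thus column $r$ has just one positive entry. This is the structure underlying Glover's single-column *bounding form*.

The upper rows are initially linearly independent, because $A$ contains $I$, and a pivot can be undone by integer row operations. Hence the following holds in every tableau.

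> (3) The upper rows are linearly independent, and the integer points are exactly the vectors $a^0-\sum_{i\ge1}t_ia^i$ with $t\in\mathbb Z^m$.

In particular, each upper row is either lex negative or lex positive.

**3.2. Relation to earlier work.** A pivot as above is a pivot on one of Gomory's all-integer cuts [4]. The half of Lemma 1 that concerns feasible points is the usual validity argument for these cuts, as given in [1, Sections 3.2 and 4]. Lemma 2 condenses the part of Theorems 1 and 3 of [1] that we need. As we recall, inequalities of the same form are also the basic invariant of the primal algorithms of Glover [3] and Young [7]. That the pivot entries decrease is observed in [1, Section 5], and the final termination argument is Gomory's. Recent finiteness proofs for Gomory methods [5, 6] concern algorithms that reoptimize a linear program after each cut, which the present method does not do.

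The step that we have not seen elsewhere is the other half of Lemma 1. Glover measures the advance by showing that the normalized pivot rows increase lexicographically, comparing each with the first, and summing their contributions to the bottom row. Lemma 1 obtains the same bound from the signs in (2) alone. We also dispense with his lexicographic bounds on the lex positive rows. These comparisons are with the report [1]; we have not had access to the text of its journal version [2].

## 4. The Method

For the selected column $r$, write $a^{i*}=a^i/a_{ir}$ whenever $a_{ir}\ne0$. The method of [1, Section 4] is as follows.

1. If $a_{0j}\le0$ for all $j\ge1$, stop, and take for $w$ the negative of the last $m$ components of $a^0$.
2. Select a column $r\ge1$ with $a_{0r}>0$. Among the upper rows with $a_{ir}>0$, let $a^s$ have the lex largest $a^{i*}$. Pivot on $a_{sr}$.
3. If every upper row is lex negative, go to Step 1.
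4. Among the lex positive upper rows with $a_{ir}<0$, let $a^v$ have the lex smallest $a^{i*}$. Pivot on $a_{vr}$ and go to Step 3.

Glover requires the selection of $r$ to satisfy Gomory's condition:

> (G) In an infinite sequence of visits to Step 1, a column $j\ge1$ that has $a_{0j}>0$ at every visit from some visit onward is selected at one of those visits.

Selecting the eligible columns in cyclic order is one way to satisfy it.

A *cycle* is the passage from one visit to Step 1 to the next. The column $r$ is fixed during a cycle. Every pivot row is lex negative, being $a^s$ at Step 2 and $-a^v$ at Step 4.

To each cycle we attach the fixed vector

$$z=a^0-a_{0r}\,a^{s*},$$

computed from the tableau at the start of the cycle. It is the bottom row that an ordinary dual simplex pivot on $a_{sr}$ would produce. We have $z_r=0$. Since $a_{0r}>0$ and $a^{s*}\prec0$, the vector $z$ is lex larger than the bottom row at the start of the cycle.

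The plan is to trap the bottom row at the end of the cycle between $z$ and the feasible points (Lemma 1), and to show that Step 4 can be carried out whenever it is reached (Lemma 2).

## 5. Lemmas, Theorem, and Proofs

Both lemmas are proved by induction on the number of pivots performed.

**Lemma 1.** *Let $y$ be a feasible point. After every pivot, both $a^0-y$ and $z-a^0$ are nonnegative linear combinations of the upper rows.*

**Proof of Lemma 1.** Let $x$ denote either difference, and consider a pivot on $a_{kr}$. Just before it, $x=\sum_{i\ge1}t_ia^i$ with $t_i\ge0$ for $i\ne k$. This is the induction hypothesis, apart from two starting cases. At the very first pivot, $a^0-y$ has the coefficients $w_i\ge0$. At Step 2, $z-a^0$ is a multiple of $a^k=a^s$.

The pivot changes $x$ and each row only by a multiple of $p$. Afterwards, therefore,

$$x=t\,p+\sum_{i\ge1,\ i\ne k}t_ia^i$$

with the same $t_i$ and some real $t$. Reading column $r$ and using (2), we get $t\,p_r\ge x_r$.

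- If $x=z-a^0$, then $x_r=-a_{0r}\ge0$, so $t\ge0$.
- If $x=a^0-y$, then $x_r\ge a_{0r}>-p_r$, so $t>-1$. By (3), $t$ is an integer, so $t\ge0$. ∎

**Lemma 2.** *After every pivot, with pivot row $p$,*

$$p_r\,a^i\preceq a_{ir}\,p\qquad(1\le i\le m). \tag{4}$$

*In particular, every lex positive upper row has $a_{ir}<0$.*

**Proof of Lemma 2.** The last assertion follows from (4), since $p\prec0$ and $p_r>0$.

Adding a multiple of $p$ to $a^i$ does not change $p_ra^i-a_{ir}p$. So it suffices to check (4) for the rows as they stand just before the pivot.

If $a^i\prec0$ and $a_{ir}\le0$, then $p_ra^i\prec0\preceq a_{ir}p$. If $a^i$ is one of the candidates from which $a^s$ or $a^v$ is chosen, then (4) is the rule of choice multiplied by $p_ra_{ir}$. At Step 2 there are no other rows.

At Step 4, every lex positive row is a candidate, by induction. By (2), the only row still unchecked is the preceding pivot row $q$. The induction hypothesis for the row $a^v=-p$ reads $-q_r\,p\preceq-p_r\,q$. This says $p_r\,q\preceq q_r\,p$, which is (4) for $q$. ∎

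**Theorem** (Glover [1, Theorems 4–6]). *Suppose that problem (1) has integer data and a feasible solution, and that the initial upper rows are lex negative. Then:*

(i) *Every step of the method can be carried out. Each cycle ends after at most $a_{sr}$ pivots, where $a_{sr}$ is its first pivot entry.*

(ii) *Each cycle ends with $a^0\succeq z$. Thus the bottom row increases lexicographically, by at least as much as in the dual simplex pivot on $a_{sr}$.*

(iii) *If the selection of columns satisfies (G), the method stops after finitely many pivots with an optimal solution of (1).*

**Proof of the Theorem.** Let $y$ be any feasible point. At each visit to Step 1, $a^0-y$ is a nonnegative combination of the upper rows. This holds by the definition of $y$ at the first visit and by Lemma 1 thereafter.

(i) At Step 2, component $r$ of this combination is at least $a_{0r}>0$. So some upper row has $a_{ir}>0$, and $s$ exists. At Step 4 there is a lex positive upper row, so $v$ exists by Lemma 2. By (2), the new value $p_r=-a_{vr}$ is a positive integer smaller than the preceding one. This gives the bound.

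(ii) At Step 1 the upper rows are lex negative, so every nonnegative combination of them is $\preceq0$. Hence $a^0\preceq y$ at every visit, and by Lemma 1 each cycle ends with $z\preceq a^0$.

(iii) Suppose there are infinitely many visits to Step 1. By (ii), the bottom rows at these visits form a strictly lex increasing sequence of integer vectors. Let $j$ be the first component that is not eventually constant. Once the earlier components have settled, $a_{0j}$ is nondecreasing, so $a_{0j}\to+\infty$. Since $a_{00}\le y_0$, we have $j\ge1$. Take a visit from which on $a_{0j}$ is always positive. By (G), column $j$ is selected at that visit or a later one. By (2), that cycle ends with $a_{0j}\le0$, a contradiction.

The method therefore stops. The final $a^0$ is an integer point by (3), and it is feasible by the test in Step 1. Since $a^0\preceq y$ for every feasible $y$, its objective value is minimal. ∎

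**Remark 1.** Part (iii) also holds if Step 2 always selects the least eligible index. In the argument above, the selected column would eventually satisfy $r\le j$. We have seen that $r=j$ is impossible at late visits. So is $r<j$, because a settled component cannot be positive before a cycle and nonpositive after it.

## 6. An Example and Comments

The following problem, in the spirit of the third example of [1], shows that the bound in (i) can be attained. For an integer $N\ge2$, minimize $Nw_1+w_2$ subject to $Nw_1+w_2\ge1$, with $w$ nonnegative and integer. The initial rows are

$$a^1=(-N,N,1,0),\qquad a^2=(-1,1,0,1),\qquad a^0=(0,1,0,0).$$

Here $r=s=1$ and $z=(1,0,-1/N,0)$. Put $u^h=(h-N,\ N-h,\ 1,\ -h)$.

Step 2 has pivot row $u^0$ and leaves the upper rows $u^0$ and $-u^1$. For $1\le h<N$ the row $-u^h$ is lex positive. Step 4 then has pivot row $u^h$ and turns $u^{h-1}$ into $u^{h-1}-2u^h=-u^{h+1}$. The cycle ends when the lex negative row $-u^N=(0,0,-1,N)$ appears, after exactly $N=a_{sr}$ pivots.

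The first pivot makes the bottom row $(N,1-N,-1,0)$. The second makes it $(1,0,0,-1)$, where it remains, giving the optimal solution $w=(0,1)$. The objective entry thus overshoots and falls back within the cycle, which is why the advance cannot be proved by monotonicity from pivot to pivot. At the end $z-a^0=\frac1N(-u^N)$, a nonnegative combination of the upper rows, as Lemma 1 requires.

Finally, the proof of Lemma 1 makes no use of the rule in Step 4. Any other sequence of pivots in column $r$ that follows Step 2 and makes the upper rows lex negative therefore also ends with $z\preceq a^0\preceq y$ for every feasible $y$. The role of Glover's ratio rules is to guarantee that such a sequence is found.
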